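# The Price of Layer-wise Normalization in Large-Batch Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as LARS normalize the mini-batch gradient of each layer separately. Zhao et al. argued that this is slower than normalizing the whole gradient, but their argument compares two upper bounds. In this paper, we prove that the slowdown holds for every method that observes only the directions of the $S$ blocks of its mini-batch gradients. First, the smallest batch size with which such a method can find an $\epsilon$-stationary point is $\Theta(\sqrt S\sigma^2/\epsilon^2)$. Below it, no number of iterations suffices, even for convex losses. Second, every such method needs $\tilde\Omega(SL\Delta\sigma^2/\epsilon^4)$ gradient computations, which is $S$ times the cost of global normalization, up to logarithms. We also propose block-wise normalized gradient descent with freezing (BNGF), which attains the batch size threshold. When smoothness is measured block-wise, BNGF also matches the computation bound up to logarithms, reducing the known factor $S^2$ to $S$.

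**Keywords:** non-convex problems, large-batch training, layer-wise normalization, lower bounds

## 1 Introduction

Training a model usually amounts to solving

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where $f_i$ is the loss of one sample. Large mini-batches make training easy to parallelize, and are often combined with gradient normalization. SNGM [1] normalizes the whole mini-batch gradient. LARS [2] splits it into $S$ blocks, one per layer, and normalizes each block. SignSGD [3, 4] and Rprop [5] take this to the extreme $S=d$.

Zhao, Shi, Xie and Li [1] questioned whether the layer-wise strategy is justified as an optimization principle. Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap and $\sigma^2$ the gradient variance, and write

$$B_0=\sigma^2/\epsilon^2,\qquad T_0=L\Delta/\epsilon^2 .$$

Their analysis shows that SNGM finds an $\epsilon$-stationary point with batch size $O(B_0)$ in $O(T_0)$ iterations. The number of iterations and the total computation are both optimal [6, 7]. For block-wise SNGM and LARS, their worst-case guarantee requires batch size $O(SB_0)$ and $O(ST_0)$ iterations. They concluded that block-wise updates slow down convergence. However, a larger upper bound does not establish this. The loss could come from the proof, or a better trust ratio, momentum or schedule could remove it.

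Existing lower bounds do not decide the question. The results in [8, 9] show that particular normalized or sign updates fail with small batches. Recent works give matching bounds for particular algorithms, namely signSGD and Muon [10] and NorMuon [11]. The work in [12] gives dimension-dependent bounds for all first-order methods under a non-Euclidean stationarity measure. Such bounds reflect the cost of that measure, not of normalization. Positive results for sign updates with small batches [4, 13] restrict the noise beyond its variance.

In this paper, we treat block-wise normalization as a restriction on information and allow any use of that information. The main contributions are the following.

- Every block-wise normalized method needs batch size $\Omega(\sqrt SB_0)$. Block-wise SNGM itself needs $\Omega(SB_0)$.
- Every block-wise normalized method needs $\tilde\Omega(SB_0T_0)$ gradient computations. It also needs $\tilde\Omega(\sqrt ST_0)$ iterations, however large its batches are.
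- A new method, BNGF, attains the optimal batch size. For block-smooth objectives it also attains the optimal computation complexity, which is therefore $\tilde\Theta(SB_0T_0)$.

## 2 Preliminaries

We write $w=(w^{(1)},\dots,w^{(S)})$, use $\|\cdot\|$ for the Euclidean norm, and set $\|w\|_{\max}=\max_s\|w^{(s)}\|$. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume $F(0)-\inf F\le\Delta$.

**Assumption 1** ($\sigma$-bounded variance). One gradient computation at $w$ returns a fresh random vector $g$ with $\mathbb Eg=\nabla F(w)$ and $\mathbb E\|g-\nabla F(w)\|^2\le\sigma^2$, where $\sigma>0$. A mini-batch gradient is an average of independent copies.

This is the standard bounded-variance model [7]. Sampling from (1) is a special case.

**Definition 1** (Smoothness). $F$ is *$L$-smooth* if $\|\nabla F(u)-\nabla F(w)\|\le L\|u-w\|$ for all $u,w$. It is *$L$-block-smooth* if the same inequality holds with $\|\cdot\|_{\max}$ on both sides.

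Block-smoothness holds if the operator norms of the blocks in each block row of the Hessian sum to at most $L$. An $L$-block-smooth function is $L$-smooth, since any induced norm bounds the spectral radius. An $L$-smooth function is $\sqrt SL$-block-smooth.

**Definition 2** (Block-wise normalized method). In each iteration, the method selects a point and a batch size. For the resulting mini-batch gradient $g$, it observes only

$$\big(g^{(1)}/\|g^{(1)}\|,\ \dots,\ g^{(S)}/\|g^{(S)}\|\big),\qquad 0/0=0 .$$

Its choices and its output $\hat w$ may depend arbitrarily on past observations, on $L,\Delta,\sigma,\epsilon$, and on random bits. It uses at most $T$ iterations and $\mathcal C$ gradient computations. It *solves* a class of problems if $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ on each of them.

This definition covers block-wise SNGM, the original LARS without weight decay, Rprop, and signSGD. It covers majority vote by counting each vote as an iteration. Outputting a random iterate gives the convergence criterion of [1].

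## 3 Relationship between Number of Blocks and Batch Size

In this section, we show that the number of blocks imposes a minimum batch size.

**Theorem 1.** Let $S\ge8$ and $T_0\ge960$. Consider problems (1) in which every $f_i$ is convex and $L$-block-smooth.

(a) If $B\le2^{-14}\sqrt SB_0$, no block-wise normalized method with batch sizes at most $B$ solves this class, for any $T$.

(b) If $B\le2^{-15}SB_0$, there is such a problem on which block-wise SNGM with batch size $B$, started at $0$, has $\mathbb E\|\nabla F(w_t)\|>\epsilon$ for all $t$. This holds for every learning rate and momentum coefficient.

The proof is in Appendix A. Part (b) shows that the worst-case noise term $\sqrt S\sigma/\sqrt B$ in [1, Theorem 3] cannot be improved.

In the hard problem, one unknown block has a large gradient. Each of the other blocks appears to descend but actually climbs slightly, and together they cancel its progress. The only evidence is an occasional reversal of direction. This suggests that a method should react to a single reversal instead of averaging it away.

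## 4 Block-wise Normalized Gradient Descent with Freezing

BNGF is presented in Algorithm 1. In each epoch, every block moves along a fixed normalized direction until one mini-batch disagrees with it. The block is then frozen until the next epoch.

**Algorithm 1** BNGF

Input: $w_0=0$, $\eta>0$, $B$, $M$, and $K=\lceil\sqrt S\rceil$. For $t=0,\dots,M-1$:

1. Set $y_0=w_t$ and $A_1=\{1,\dots,S\}$. Compute a mini-batch gradient $g_0$ at $y_0$, and set $u^{(s)}=g_0^{(s)}/\|g_0^{(s)}\|$.
2. For $k=1,\dots,K$:
   - set $y_k^{(s)}=y_{k-1}^{(s)}-\eta u^{(s)}\mathbf 1\{s\in A_k\}$ for every $s$;
   - draw $z_k$ uniformly from the segment $[y_{k-1},y_k]$, and compute a mini-batch gradient $g_k$ at $z_k$;
   - set $A_{k+1}=\{s\in A_k:\langle g_k^{(s)},u^{(s)}\rangle>0\}$.
3. Set $w_{t+1}=y_K$.

Output a uniformly random element of $w_0,\dots,w_{M-1}$.

**Comparison with LARS.** In LARS, a misleading block can increase the objective in almost every iteration. In BNGF, we charge this increase to the probability that the block is frozen, which happens at most once per epoch. The test uses only directions, so BNGF satisfies Definition 2.

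**Comparison with Rprop.** Reacting to sign changes is the idea behind Rprop [5], which shrinks the step after a reversal. BNGF stops the block altogether. It also evaluates the gradient at a random point of the step, a device used in [14], which gives an exact formula for the expected decrease.

## 5 Convergence Analysis

**Theorem 2.** Let $F$ be $L$-block-smooth. For any $\eta>0$ and $B\ge1$, Algorithm 1 satisfies

$$\frac1M\sum_{t=0}^{M-1}\mathbb E\|\nabla F(w_t)\|\le\frac{4\Delta}{\eta KM}+24KL\eta+\frac{8\sigma^2}{L\eta B}.$$

The proof is in Appendix B. Making each term at most $\epsilon/3$ gives the following complexity.

**Corollary 1.** Let $B_0,T_0\ge1$. With $\eta=\epsilon/(72KL)$, $B=\lceil1728KB_0\rceil$ and $M=\lceil864T_0\rceil$, BNGF solves the $L$-block-smooth problems with

$$B=O(\sqrt SB_0),\qquad T=O(\sqrt ST_0),\qquad \mathcal C=O(SB_0T_0).$$

After replacing $L$ by $\sqrt SL$, it solves the $L$-smooth problems with the same batch size and $\mathcal C=O(S^{3/2}B_0T_0)$.

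**Remark 1.** By Theorem 1 and Corollary 1, the minimum batch size is $\Theta(\sqrt SB_0)$ under either notion of smoothness, with no logarithmic gap.

## 6 Block-wise Normalization Slows Down Every Method

We now state the main lower bound. Let $\ell=\log(2+S+B_0+T_0)$.

**Theorem 3.** Suppose that $\min\{S,T_0\}\ge C\ell^2$ and that some block has dimension at least $T_0$.

(a) Every block-wise normalized method that solves the $L$-block-smooth problems has
$$\mathcal C\ge\frac{c}{\ell^4}\cdot\frac{S\,L\Delta\sigma^2}{\epsilon^4}.$$
The same bound therefore holds for the $L$-smooth problems.

(b) Every block-wise normalized method that solves the $L$-smooth problems has, whatever its batch sizes,
$$T\ge\frac{c}{\ell^2}\cdot\frac{\sqrt S\,L\Delta}{\epsilon^2}.$$

The proof is in Appendix C. Following [6, 7], the objective is a chain of stages, and information about a stage arrives in rare samples. The new difficulty is that a large gradient can be hidden for only about $B_0$ samples, whereas we need about $SB_0$.

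We therefore leave the direction of the large gradient visible and hide which blocks carry it. All blocks appear to be attracted to a target, but only a few secret blocks really are. Moving all blocks to the target fails, because the target then moves as well. For this we adapt the hard fixed-point maps of Hirsch, Papadimitriou and Vavasis [15], with distances averaged over coordinates as in Rubinstein [16]. Each block has influence $O(1/S)$ on the target. Hence the part of the gradient that must be hidden has norm $O(1/\sqrt S)$, and it can be hidden $S$ times longer.

**Table 1.** Bounds for finding an $\epsilon$-stationary point, omitting constants and the logarithms in Theorem 3.

| Method | Objective | Batch size | Iterations | Computation |
|---|---|---|---|---|
| SNGM (global) [1] | either | $B_0$ | $T_0$ | $B_0T_0$ |
| Block-wise SNGM [1] | either | $SB_0$ | $ST_0$ | $S^2B_0T_0$ |
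| BNGF | block-smooth | $\sqrt SB_0$ | $\sqrt ST_0$ | $SB_0T_0$ |
| Lower bound | block-smooth | $\sqrt SB_0$ | – | $SB_0T_0$ |
| BNGF | smooth | $\sqrt SB_0$ | $ST_0$ | $S^{3/2}B_0T_0$ |
| Lower bound | smooth | $\sqrt SB_0$ | $\sqrt ST_0$ | $SB_0T_0$ |

**Remark 2.** Theorem 3 also applies to sign methods when $d\ge2T_0$. Merge half of the coordinates into one block, whose direction determines their signs. It follows that every method using only the signs of mini-batch gradients needs $\tilde\Omega(dL\Delta\sigma^2/\epsilon^4)$ gradient computations on $L$-smooth problems.

## 7 Conclusion

We have proved that the slowdown suggested in [1] cannot be removed by any use of the normalized blocks. Discarding the block norms multiplies the required batch size by $\Theta(\sqrt S)$. For block-smooth objectives, it multiplies the computation complexity by $\tilde\Theta(S)$.

For general smooth objectives, the latter factor lies between $\tilde\Omega(S)$ and $O(S^{3/2})$, and we have not closed this gap. The lower bounds are worst-case statements. Theorem 3 uses the generality of Assumption 1, since its stochastic gradients need not be gradients of individual losses. Methods that average unnormalized gradients across iterations, such as LAMB [17], lie outside Definition 2.

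## References

1. Zhao S-Y, Shi C-W, Xie Y-P, Li W-J. Stochastic normalized gradient descent with momentum for large-batch training. arXiv:2007.13985
2. You Y, Gitman I, Ginsburg B. Large batch training of convolutional networks. arXiv:1708.03888
3. Bernstein J, Wang Y-X, Azizzadenesheli K, Anandkumar A. signSGD: compressed optimisation for non-convex problems. ICML, 2018
4. Bernstein J, Zhao J, Azizzadenesheli K, Anandkumar A. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019
5. Riedmiller M, Braun H. A direct adaptive method for faster backpropagation learning: the RPROP algorithm. IEEE ICNN, 1993
6. Carmon Y, Duchi J C, Hinder O, Sidford A. Lower bounds for finding stationary points I. Math Program, 2020
7. Arjevani Y, Carmon Y, Duchi J C, et al. Lower bounds for non-convex stochastic optimization. Math Program, 2023
8. Hazan E, Levy K Y, Shalev-Shwartz S. Beyond convexity: stochastic quasi-convex optimization. NeurIPS, 2015
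9. Karimireddy S P, Rebjock Q, Stich S U, Jaggi M. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019
10. Tao H, Yu D, Zhang L. When and why SignSGD outperforms SGD: a theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615
11. Zhang J, Lin T. The row normalization puzzle in Muon. arXiv:2609.39114
12. Hübler F, Pethick T, Sra S. Free heavy-tailed lunch for Muon: a theoretical justification of empirical success. arXiv:2606.14560
13. Safaryan M, Richtárik P. Stochastic sign descent methods: new algorithms and better theory. ICML, 2021
14. Cutkosky A, Mehta H, Orabona F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023
15. Hirsch M D, Papadimitriou C H, Vavasis S A. Exponential lower bounds for finding Brouwer fixed points. J Complexity, 1989
16. Rubinstein A. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016
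17. You Y, Li J, Reddi S, et al. Large batch optimization for deep learning: training BERT in 76 minutes. ICLR, 2020

## Appendix A  Proof of Theorem 1

Both lower bounds use the following rescaling. If $\hat F$ has smoothness constant $\hat L$ and initial gap $\hat\Delta$, then

$$F(w)=\frac{\hat L\mu^2}{L}\,\hat F\Big(\frac{Lw}{\hat L\mu}\Big)\tag{2}$$

has smoothness constant $L$ and initial gap $\hat L\hat\Delta\mu^2/L$. Gradients and stochastic gradients are multiplied by $\mu$.

Use one coordinate $x_j$ from each block and ignore the others. For $i\in\{1,\dots,S\}$, define

$$a(x)=\frac4S\sum_{j=1}^S\sqrt{1+x_j^2},\qquad \hat F_i(x)=\log\big(1+e^{a(x)-x_i}\big).$$

This function is convex and nonnegative, and $\hat F_i(0)\le5$. The gradient of $a(x)-x_i$ has $\ell_\infty$-norm at most $3/2$ and $\ell_1$-norm at most $5$. Hence the absolute row sums of $\nabla^2\hat F_i$ are at most $\frac14\cdot\frac32\cdot5+\frac4S\le3$. We apply (2) with $\hat L=3$ and $\mu=8\epsilon$. The resulting gap is at most $960\epsilon^2/L\le\Delta$.

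We have $|\partial_j\hat F_i|\le4/S$ for $j\ne i$, and $-3/2\le\partial_i\hat F_i<0$. Moreover,

$$x_i\le a(x)\quad\Longrightarrow\quad|\partial_i\hat F_i(x)|\ge\tfrac12(1-4/S)\ge\tfrac14.\tag{3}$$

For a vector $\nu$, let the first loss be $\hat F_i+(n-1)\langle\nu,x\rangle$, and let the other $n-1$ losses be $\hat F_i-\langle\nu,x\rangle$. Their mean is $\hat F_i$, and the gradient variance is $(n-1)\|\nu\|^2$.

**(a)** Take $n=\lceil\sqrt S\rceil B$, $\nu_i=8/\sqrt S$, and $\nu_j=8/S$ for $j\neq i$. The rescaled variance is at most $64\epsilon^2\cdot2\sqrt SB\cdot128/S\le\sigma^2$.

If a batch omits the first sample, its gradient is $\nabla\hat F_i-\nu$, and all $S$ coordinates are negative. Otherwise its gradient is $\nabla\hat F_i+\alpha\nu$ with $\alpha\ge n/B-1\ge\sqrt S/2$, and all $S$ coordinates are positive. Thus the observations do not depend on $i$, and neither does the distribution of the output.

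For every $x$, at least $3S/4$ indices satisfy $x_i\le a(x)$. By (3), some $i$ gives $\mathbb E\|\nabla F(\hat w)\|\ge8\epsilon\cdot\frac34\cdot\frac14>\epsilon$.

**(b)** Take $n=8B$, $\nu_i=0$, and $\nu_j=8/S$ for $j\ne i$. The rescaled variance is at most $2^{15}\epsilon^2B/S\le\sigma^2$. Coordinate $i$ of the mini-batch gradient is always negative. The other coordinates are positive if the batch contains the first sample, which has probability at most $1/8$, and negative otherwise.

An iterate of block-wise SNGM is minus a combination of past sign vectors with deterministic nonnegative weights. Let $H$ be the total weight, and let $H'$ be the weight of the batches containing the first sample. Then $x_i=H$ and $x_j=H-2H'$ for $j\neq i$.

By Markov's inequality, $H'\le3H/8$ with probability at least $2/3$. In that case $a(x)\ge H$, so (3) gives $\mathbb E\|\nabla F(w_t)\|\ge8\epsilon\cdot\frac23\cdot\frac14>\epsilon$. ∎

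## Appendix B  Proof of Theorem 2

Fix an epoch and condition on $y_0$. Set $z_0=y_0$, $\lambda=L\eta$ and $G=\|\nabla F(y_0)\|$, and define

$$e_k=g_k-\nabla F(z_k),\qquad a_k^s=\langle\nabla F(z_k)^{(s)},u^{(s)}\rangle,\qquad G_s=\|\nabla F(y_0)^{(s)}\|.$$

Since $z_k$ is uniform on its segment,

$$\mathbb E[F(y_0)-F(y_K)]=\eta\,\mathbb E\sum_{s}\ \sum_{1\le k\le K:\,s\in A_k}a_k^s=\eta\,\mathbb E\sum_s(X_s^+-X_s^-),\tag{4}$$

where $X_s^+$ and $X_s^-$ sum the positive and negative parts of the terms for block $s$. Block-smoothness gives $|a_k^s-a_{k-1}^s|\le2\lambda$ and $|a_k^s-a_0^s|\le k\lambda$. Also,

$$a_0^s\ge\|g_0^{(s)}\|-\|e_0^{(s)}\|\ge G_s-2\|e_0^{(s)}\|.\tag{5}$$

**Positive part.** Let $k_s=\min\{K,\lfloor G_s/(4\lambda)\rfloor\}$ and $Q_s=\sum_{k=0}^{K-1}\|e_k^{(s)}\|^2$.

Suppose that $Q_s<G_s^2/16$. Then every error in this sum has norm below $G_s/4$, and (5) gives $a_k^s>G_s/4$ for $k\le k_s$. Hence the block moves in steps $1,\dots,k_s$, and $X_s^+\ge k_sG_s/4$. If instead $Q_s\ge G_s^2/16$, then $k_sG_s/4\le Q_s/\lambda$. In both cases,

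$$X_s^+\ge\frac{k_sG_s}4-\frac{Q_s}\lambda\ge\min\Big\{\frac{KG_s}4,\frac{G_s^2}{32\lambda}\Big\}-\frac\lambda2-\frac{Q_s}\lambda,$$

where we used $G_s/4\le G_s^2/(32\lambda)+\lambda/2$.

Since $G_s\le G$ and $\sum_sG_s^2=G^2$, the minima sum to at least $\min\{KG/4,G^2/(32\lambda)\}\ge KG/4-K^2\lambda/2$. Using $S\le K^2$, we obtain

$$\mathbb E\sum_sX_s^+\ge\frac{KG}4-K^2\lambda-\frac{K\sigma^2}{\lambda B}.\tag{6}$$

**Negative part.** Let $b_k^s=\max\{-a_k^s,0\}$. Bounding the last term of $X_s^-$ by its predecessor plus $2\lambda$ gives

$$X_s^-\le2\sum_{k=1}^Kb_k^s\mathbf 1\{s\in A_{k+1}\}+b_0^s+2\lambda .$$

Condition on the past and on $z_k$, and suppose that $s\in A_k$ and $b_k^s>0$. The variable $Y=\langle e_k^{(s)},u^{(s)}\rangle$ has mean zero, and $s\in A_{k+1}$ exactly when $Y>b_k^s$. Therefore

$$b_k^s\,\mathbb P(s\in A_{k+1})\le\mathbb E[Y\mathbf 1\{s\in A_{k+1}\}]=-\mathbb E[Y\mathbf 1\{s\notin A_{k+1}\}]\le\frac{\mathbb EY^2}{4\lambda}+\lambda\,\mathbb P(s\notin A_{k+1}).$$

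Each block is frozen at most once. By (5), $b_0^s\le\|e_0^{(s)}\|\le\|e_0^{(s)}\|^2/(4\lambda)+\lambda$. Summing over $k$ and $s$ yields

$$\mathbb E\sum_sX_s^-\le\frac{(2K+1)\sigma^2}{4\lambda B}+5S\lambda\le\frac{K\sigma^2}{\lambda B}+5K^2\lambda.\tag{7}$$

By (4), (6) and (7), the epoch decreases $F$ in expectation by at least $\eta K\big(G/4-6K\lambda-2\sigma^2/(\lambda B)\big)$. Summing over the epochs proves the theorem. ∎

## Appendix C  Proof of Theorem 3

Fix a method that violates the bound in (a) or in (b), with $c$ small. Since $T\le\mathcal C$, we have $T\le e^{3\ell}$ in either case. We construct a random problem on which the method fails.

Let $m=S-1$ and $q=\lceil C_0\ell\rceil$, where $C_0$ is a large absolute constant. The other constants of the construction do not depend on $C_0$. The hypothesis on $S$ lets us assume that $m/q^2$ exceeds any given absolute constant. An integer $N\le T_0/q$ is chosen in C.5.

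The variables are $x\in\mathbb R^m$, with one coordinate from each of $m$ blocks, and $v=(v_1,\dots,v_N)\in(\mathbb R^q)^N$ in the wide block. Other coordinates are ignored. Fix a $C^\infty$ function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$, and $\Gamma'>0$ on $(0,1)$.

### C.1 The moving target

Let $r=1/20$, and define

$$\rho(x,x')=\Big(\frac1m\sum_j\tanh^2(x_j-x_j')\Big)^{1/2}.$$

This is a metric because $\tanh|\cdot|$ is subadditive.

Let $J=6(T+1)$ and $\xi_0=0$. Draw $\xi_1,\dots,\xi_J$ independently and uniformly from $\{\pm1\}^m$. Define a smooth path by

$$\gamma(i+u)=(1-\Gamma(u))\xi_i+\Gamma(u)\xi_{i+1},\qquad i=0,\dots,J-1,\quad u\in[0,1],$$

and extend it by constants outside $[0,J]$.

Let $\mathcal E$ be the event that $|\langle\xi_i,\xi_j\rangle|\le m/100$ for all $i\ne j$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le J^2e^{-cm}$. We assume $\mathcal E$ throughout C.1–C.3. Then

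$$\rho(\gamma(y),\alpha\gamma(y'))\ge0.3\qquad\text{for }1\le y\le J,\quad y'\le y-2,\quad\alpha\in[0,1].\tag{8}$$

Indeed, the two points involve disjoint sets of at most two vectors $\xi_i$ each, and the squared coefficients of $\gamma(y)$ sum to at least $1/2$. Their squared Euclidean distance is thus at least $0.97m/2$. Now use $\tanh|u|\ge0.48|u|$ for $|u|\le2$.

Choose a grid in $[0,J]$ with constant spacing, fine enough that every point of the path is within $\rho$-distance $r/2$ of $\gamma(y)$ for some grid point $y$. For grid points $y$, set

$$\pi_y(x)=3-3\Gamma\Big(\frac{\rho(x,\gamma(y))^2-r^2}{3r^2}\Big),\qquad\Omega=\sum_y\pi_y,\qquad\tau=\frac1\Omega\sum_yy\,\pi_y,$$

with $\tau=0$ if $\Omega=0$. Call $y$ *active* at $x$ if $\pi_y(x)>0$, that is, if $\rho(x,\gamma(y))<2r$. By (8), active grid points differ by less than $2$. So there are at most $C$ of them, and each is within $2$ of $\tau$.

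The target is

$$\Phi(x)=\Psi(\Omega(x),\tau(x)),\qquad\Psi(\Omega,\tau)=\Gamma(\Omega-1)\,\gamma\big(\tau-4+8\Gamma(\Omega-2)\big).$$

Each coordinate of $\Psi$ lies in $[-1,1]$ and has first and second derivatives bounded by $C$.

**Lemma 1.** If no grid point $y>J-4$ is active at $x$, then $\rho(x,\Phi(x))\ge r/2$.

*Proof.* Suppose otherwise. Then every active $y$ satisfies $\rho(\gamma(y),\Phi(x))<5r/2<0.3$.

If $\Phi(x)$ lies on the path, then $\pi_y(x)=3$ for some $y$. Hence $\Omega\ge3$ and $\Phi(x)=\gamma(\tau+4)$. Since $y<\tau+2$ and $\tau+4\le J$, this contradicts (8).

If $\Phi(x)$ is not on the path, then $1<\Omega<2$ and $\tau>4$. Hence $\Phi(x)=\alpha\gamma(\tau-4)$ for some $\alpha\in(0,1)$. An active $y$ satisfies $y>\tau-2$, which again contradicts (8). ∎

### C.2 The objective

Let $\kappa=r/12$. The objective has $N$ stages. Stage $k$ uses the target

$$\Phi^k=\Psi(H_k(\Omega),H_k(\tau)),$$

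where $H_k$ is chosen as follows.

- For (a), $H_k$ is the identity.
- For (b), $H_k$ is a randomly shifted staircase. For integers $i$ and $u\in[0,1]$, let $H(h(i+u))=h(i+\Gamma(\sqrt m\,u))$. Set $H_k(y)=H(y+\zeta_k)-\zeta_k$, with $\zeta_k$ uniform on $[0,h]$.

In (b), we have $|H_k(y)-y|\le h$, $|H_k'|\le C\sqrt m$ and $|H_k''|\le Cm$. For fixed $y$, we also have $\mathbb P(H_k'(y)\ne0)\le1/\sqrt m$. Take the absolute constant $h\le1/4$ small enough that $\|\Phi^k-\Phi\|_\infty\le\kappa$.

On the set $\{\Omega\ge1/2\}$, both $\Omega$ and $\tau$ have first partial derivatives $O(1/m)$ and second partial derivatives $O(1/m^2+\mathbf 1\{j=j'\}/m)$. This follows from the same bounds for $\rho^2$, since at most $C$ grid points are active and they lie in an interval of length $2$. Also, $\Phi^k$ vanishes where $\Omega\le3/4$. The chain rule therefore gives, everywhere,

$$\begin{aligned}&\text{(a)}\quad|\partial_j\Phi_i^k|\le C/m,&&\textstyle\sum_{j,j'}|\partial_j\partial_{j'}\Phi_i^k|\le C;\\&\text{(b)}\quad|\partial_j\Phi_i^k|\le C/\sqrt m,&&\|\nabla^2\Phi_i^k\|\le C.\end{aligned}\tag{9}$$

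**Secret blocks.** Stage $k$ has a list $I_k$ of $q$ independent uniform indices in $\{1,\dots,m\}$. Define

$$\psi(u)=\Gamma\Big(\frac{|u|-\kappa}5\Big),\qquad P_k(x)=\frac1q\sum_{i\in I_k}\psi\big(x_i-\Phi_i^k(x)\big),\qquad\theta=\frac{r^2\,\Gamma(\kappa/5)}{16}.$$

Under the hypothesis of Lemma 1, at least $r^2m/8$ coordinates satisfy $|x_j-\Phi_j|\ge3\kappa$. Thus the mean of $P_k(x)$ over $I_k$ is at least $2\theta$. Hoeffding's inequality gives

$$\mathbb P_{I_k}(P_k(x)<\theta)\le e^{-cq}.\tag{10}$$

**Keys.** Stage $k$ also has a key $a_k$, uniform on $\{\pm1/\sqrt q\}^q$. All random choices in the construction are independent. Fix a smooth nondecreasing function $\phi$ with $\phi(u)=u$ for $u\le3/4$ and $\phi(u)=1$ for $u\ge1$. Set

$$E_k=\phi(4\|v_k-a_k\|^2),\qquad U=\sum_{l=1}^N(\|v_l\|-2)_+^2,\qquad D_k=U+\sum_{l<k}E_l .$$

For fixed $v$, the event $E_k<1$ requires matching more than $3q/4$ signs of $a_k$. Hence

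$$\mathbb P_{a_k}(E_k<1)\le e^{-q/8}.\tag{11}$$

**Assembly.** Let $A=8\|\Gamma'\|_\infty\ge8$, and define

$$\omega_k=\big(1-\Gamma(4D_k-1)\big)\Gamma(4E_k-2),\qquad G_k=P_k-\big(1-\Gamma(P_k/\theta)\big)\Big(1-\frac{\|v_k-a_k\|^2}{16}\Big),$$

$$\hat F(x,v)=\sum_{j=1}^m(|x_j|-2)_+^2+AD_{N+1}+\sum_{k=1}^N\omega_kG_k .$$

Say that stage $k$ is *on* if $D_k<1/2<E_k$. At most one stage is on at any point. Where stage $k$ is not on, $\omega_k$ and its derivatives vanish. Where it is on, we have $\|v_k\|<3$, $|G_k|\le1$ and $1\le\partial G_k/\partial P_k\le C$.

If no stage other than $k$ is on, differentiation gives

$$\nabla_v\hat F=\alpha\nabla D_k+\alpha'\nabla E_k+A\sum_{l>k}\nabla E_l+\omega_k\big(1-\Gamma(P_k/\theta)\big)\frac{\nabla\|v_k-a_k\|^2}{16},\tag{12}$$

$$\partial_{x_j}\hat F=2(|x_j|-2)_+\operatorname{sgn}x_j+\frac\beta q\sum_{i\in I_k:\,i=j}\psi'(x_j-\Phi_j^k)+R_j .\tag{13}$$

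Here $\alpha,\alpha'\ge A/2$, $\beta=\omega_k\,\partial G_k/\partial P_k\in[0,C]$, and

$$R=-\frac\beta q\sum_{i\in I_k}\psi'(x_i-\Phi_i^k)\nabla\Phi_i^k .$$

By (9), $\|R\|_\infty\le C/m$ in (a), and $\|R\|_\infty\le C/\sqrt m$ in (b).

Each of the first two terms in (13) is either zero or has the sign of $x_j-\Phi_j$. This holds because $|\Phi_j|\le1$, $|\Phi_j^k-\Phi_j|\le\kappa$, and $\psi=0$ on $[-\kappa,\kappa]$.

**Lemma 2.** There are absolute constants $C_1\ge1\ge c_1>0$ such that:

1. $\hat F(0)-\inf\hat F\le C_1N$.
2. $\hat F$ is $C_1$-block-smooth in (a) and $C_1$-smooth in (b).
3. $\|\nabla\hat F\|\ge c_1/q$ wherever $E_N=1$.

*Proof.* The first claim follows from $\hat F(0)\le AN+1$ and $\hat F\ge-1$.

The gradient of $U$ is supported on the parts $v_l$ with $\|v_l\|>2$, whereas $\nabla E_l\ne0$ requires $\|v_l\|<3/2$. Hence $\nabla U,\nabla E_1,\dots,\nabla E_N$ are mutually orthogonal. If $E_l\le3/4$, then $\|\nabla E_l\|^2=16E_l$. If this holds for all $l<k$, we obtain

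$$4D_k\le\|\nabla D_k\|^2=4U+16\sum_{l<k}E_l\le16D_k.\tag{14}$$

For the second claim, $\nabla\hat F$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. The first two terms of $\hat F$ have bounded block-diagonal Hessians. Only the stage that is on contributes to the third term.

That contribution is a function of $D_k$, $E_k$, $\|v_k-a_k\|^2$ and $P_k$ with bounded first and second derivatives. The first three arguments depend only on the wide block. Their gradients and Hessians are bounded while the stage is on, where we use (14) for $\nabla D_k$.

In (a), (9) gives $\|\nabla P_k\|_1\le C$ and $\sum_{j,j'}|\partial_j\partial_{j'}P_k|\le C$. Thus all block row sums of $\nabla^2\hat F$ are bounded. In (b), (9) gives $\|\nabla P_k\|\le C$ and $\|\nabla^2P_k\|\le C$, so $\|\nabla^2\hat F\|\le C$.

For the third claim, let $k$ be the first index with $E_k>1/2$. No other stage is on, and (14) applies. There are three cases.

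- *$D_k\ge1/4$ or $E_k\le3/4$.* One of the first two terms of (12) has norm at least $A/2$. The first three terms are orthogonal, and the last has norm at most $1/2$. Hence $\|\nabla\hat F\|\ge1$.
- *$D_k<1/4$, $E_k>3/4$ and $P_k\le\theta/2$.* Now $\omega_k=1$ and $\|v_k-a_k\|\ge\sqrt3/4$. The $v_k$-part of every term of (12) has a nonnegative inner product with $v_k-a_k$. The last term alone then gives $\|\nabla\hat F\|\ge c$.
- *$D_k<1/4$, $E_k>3/4$ and $P_k>\theta/2$.* Now $\beta\ge1$, and some $j\in I_k$ has $\psi(x_j-\Phi_j^k)\ge\theta/2$. If $|x_j|\ge3$, the first term of (13) has magnitude at least $2$. Otherwise, $x_j-\Phi_j^k$ lies in the fixed compact set $\{|u|\le4:\psi(u)\ge\theta/2\}$, on which $|\psi'|\ge c$. The first two terms cannot cancel, so $|\partial_{x_j}\hat F|\ge c/q-C/\sqrt m\ge c/(2q)$. ∎

### C.3 The stochastic gradients

For $\delta>0$, define a vector field $V$ by

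$$V_v=\nabla_v\hat F,\qquad V_{x_j}=\partial_{x_j}\hat F-R_j+\delta\operatorname{sgn}(x_j-\Phi_j).$$

By the observation following (13),

$$\operatorname{sgn}V_{x_j}=\operatorname{sgn}(x_j-\Phi_j(x))\qquad\text{for all }j.\tag{15}$$

In particular, these signs do not depend on the secret blocks.

One gradient computation draws $b\sim\mathrm{Bernoulli}(p)$ and returns

$$V+\frac bp(\nabla\hat F-V).$$

This vector is unbiased and has variance $\frac{1-p}{p}\|\nabla\hat F-V\|^2$.

- In (a), take $\delta=1/m$. The variance is at most $C(1-p)/(mp)$.
- In (b), return the exact gradient instead at points where $R\ne0$. The variance is at most $m\delta^2/p$.

### C.4 What the method observes

We compare the real run with an auxiliary run that uses the same random variables and *discloses* the stages in order. Disclosing stage $k$ makes $I_k$, $a_k$ and $\zeta_k$ available for computing answers.

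After the $t$-th point is chosen, delete all grid points $y\ge6t-5$ for this iteration. The first undisclosed stage $k$, if there is one, is disclosed in any of the following events:

1. The batch contains a sample with $b=1$.
2. In (b), $H_k'$ is nonzero at $\Omega(x)$ or at $\tau(x)$.
3. In (b), $t$ is a multiple of $\lfloor\sqrt m/4\rfloor$.

The query is then answered from the problem in which $E_l$ and $P_l$ are replaced by the constant $1$ for every stage $l$ that is still undisclosed. This answer involves only the disclosed stages and $\xi_1,\dots,\xi_{6t}$.

Regard the output as point number $T+1$. Call the $t$-th point *lucky* if, in the real problem, one of the following holds:

- some grid point $y\ge6t-5$ is active;
- some stage $l$ that was undisclosed when the point was chosen has $E_l<1$ or $P_l<\theta$.

**The two runs agree until the first lucky point.** Consider a point that is not lucky, and let $k$ be the first undisclosed stage when it is chosen. The deleted grid points have no effect. Every $l\ge k$ has $E_l=1$ and $\nabla E_l=0$, so no stage after $k$ is on.

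The answers can therefore differ only if stage $k$ is on and is not disclosed in this iteration. In that case all samples have $b=0$, and in (b) we also have $R=0$. Hence the mini-batch gradient equals $V$ in each problem. Its signs in $x$ are given by (15). Since $P_k\ge\theta$, (12) reduces to $V_v=\alpha\nabla D_k$ with $\alpha>0$. Only $\alpha$ differs between the two problems, and normalization removes it. Thus the observations coincide.

**Lucky points are unlikely.** In the auxiliary run, the $t$-th point is independent of the vectors $\xi_i$ with $i\ge6t-5$. For $y\ge6t-5$, one of these vectors has coefficient at least $1/2$ in $\gamma(y)$.

Conditionally on the other vectors, each coordinate independently satisfies $|x_j-\gamma_j(y)|\ge1/2$ with probability at least $1/2$. Thus $\mathbb E\rho(x,\gamma(y))^2\ge0.1$, whereas $4r^2=0.01$. By Hoeffding's inequality, $y$ is active with probability at most $e^{-cm}$.

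Given the past, the whole path and all the shifts, the undisclosed lists and keys keep their original distribution. So (11) applies. If $\mathcal E$ holds and no deleted grid point is active, (10) applies as well. The probability that $\mathcal E$ fails or that some point is lucky is therefore at most

$$J^2e^{-cm}+(T+1)\big(CJe^{-cm}+2Ne^{-cq}\big)\le\frac18,\tag{16}$$

provided that $C_0$ is large.

**Few stages are disclosed.** The expected number of samples with $b=1$ is at most $p\mathcal C$.

In (b), rule 3 is used at most $8T/\sqrt m$ times. It ensures that the current shift $\zeta_k$ has been tested at most $\sqrt m/4$ times before. Each test concerns a subset of $[0,h]$ of relative measure at most $2/\sqrt m$. Given the past and the path, $\zeta_k$ is uniform on the complement of these subsets, which has relative measure at least $1/2$. Hence rule 2 applies with conditional probability at most $4/\sqrt m$.

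The expected number of disclosed stages is thus at most

$$p\mathcal C\ \ \text{in (a)},\qquad p\mathcal C+12T/\sqrt m\ \ \text{in (b)}.\tag{17}$$

### C.5 Choice of parameters

Apply (2) with

$$\hat L=C_1,\qquad\mu=\frac{2q\epsilon}{c_1},\qquad N=\Big\lfloor\frac{L\Delta}{C_1^2\mu^2}\Big\rfloor .$$

The hypothesis on $T_0$ gives $N\ge1$ and $cT_0/\ell^2\le N\le T_0/q$. So $v$ fits in the wide block. On $\mathcal E$, Lemma 2 shows that $F$ has the required smoothness and initial gap.

In (a), take $p=\min\{1,C\mu^2/(m\sigma^2)\}$, so that Assumption 1 holds. If $\mathcal C\le cSB_0T_0/\ell^4$ with $c$ small, then (17) is at most $N/8$.

In (b), take $p=1/(16\mathcal C)$, and take $\delta$ small enough that Assumption 1 holds. If $T\le c\sqrt ST_0/\ell^2$ with $c$ small, then (17) is again at most $N/8$.

By Markov's inequality, stage $N$ is disclosed with probability at most $1/8$. Together with (16), this shows that with probability at least $3/4$, the event $\mathcal E$ holds, no point is lucky, and stage $N$ is never disclosed. The real output then has $E_N=1$, and Lemma 2 gives $\|\nabla F(\hat w)\|\ge\mu c_1/q=2\epsilon$.

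Averaging over the random construction, some fixed problem satisfying $\mathcal E$ has $\mathbb E\|\nabla F(\hat w)\|\ge3\epsilon/2$. Hence the method does not solve the class. ∎
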